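\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\av}[1]{\langle #1\rangle}

\title[A weighted Szeg\H{o}--Weinberger inequality]{A Szeg\H{o}--Weinberger inequality in the plane\\ for radially nonincreasing weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the first nonzero Neumann eigenvalue of $-w^{-1}\mathrm{div}(w\nabla\,\cdot\,)$ on planar domains of prescribed weighted area. The weight $w$ is positive, locally integrable, radial and nonincreasing. We prove that this eigenvalue never exceeds the lowest nonradial eigenvalue of the centered disk of the same weighted area. The domain need not be symmetric, and the weight need not be log-concave, continuous or bounded. It follows that the centered disk is a maximizer whenever it has a nonradial first eigenfunction, for instance when $|x|w$ is radially nondecreasing.

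\medskip

\noindent
{\sl Key words: weighted Neumann eigenvalue, isoperimetric inequality, monotone weight, Bessel functions}
\\[0.1cm]
{\sl 2020 Mathematics Subject Classification: 35P15, 49R05, 35J25}
\end{abstract}
\maketitle

\section{Introduction}

This paper is concerned with upper bounds for the first nonzero eigenvalue of the weighted Neumann problem
\begin{equation}\label{P}
\left\{
\begin{array}{ll}
-\mathrm{div}\,(w(|x|)\nabla v)=\mu\, w(|x|)\,v & \text{in }\Omega\subset\R^2,\\[0.1cm]
\dfrac{\partial v}{\partial n}=0 & \text{on }\partial\Omega,
\end{array}
\right.
\end{equation}
for domains without any symmetry. Our only assumption on the weight is
\begin{equation}\label{W}
w:(0,\infty)\to(0,\infty)\ \text{ is nonincreasing},\qquad \int_0^1 w(r)\,r\,dr<\infty .
\end{equation}
We write $w$ also for the function $w(|x|)$, we set $|\Omega|_w:=\int_\Omega w\,dx$, and $B_R$ stands for the disk of radius $R$ centered at the origin. For an open set $\Omega$ with $0<|\Omega|_w<\infty$ let
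\begin{equation}\label{mu}
\mu_1(\Omega):=\inf\left\{\frac{\int_\Omega|\nabla v|^2w\,dx}{\int_\Omega v^2w\,dx}:\ v\in H^1_{loc}(\Omega),\ 0<\int_\Omega v^2w\,dx<\infty,\ \int_\Omega vw\,dx=0\right\}.
\end{equation}
If, for example, $\Omega$ is a bounded Lipschitz domain and $w$ is bounded, then $\mu_1(\Omega)$ is the first nonzero eigenvalue of \eqref{P}. On a centered disk, Fourier expansion in the angle gives
\begin{equation}\label{min}
\mu_1(B_R)=\min\{\tau_1(R),\upsilon_1(R)\}.
\end{equation}
Here $\tau_1(R)$ is the infimum in \eqref{mu} over radial functions, and
\begin{equation}\label{ups}
\upsilon_1(R):=\inf_{G}\ \frac{\int_0^R\left(G'^2+G^2/r^2\right)w\,r\,dr}{\int_0^R G^2\,w\,r\,dr}
\end{equation}
is the lowest eigenvalue with nonradial eigenfunctions, namely $G(|x|)x_i/|x|$, $i=1,2$. The infimum in \eqref{ups} is taken over all nonzero $G\in H^1_{loc}((0,R])$ for which the numerator is finite.

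Our main result is the following.

\begin{theorem}\label{T}
Assume \eqref{W}, let $0<R<\infty$, and let $\Omega\subset\R^2$ be an open set with $|\Omega|_w=|B_R|_w$. Then
\begin{equation}\label{SW}
\mu_1(\Omega)\le\upsilon_1(R).
\end{equation}
If equality holds, then $\Omega$ is, up to a null set, a disk of radius $R$. This disk is $B_R$, unless $w$ is a.e.\ constant on $\Omega\cup B_R$.
\end{theorem}

Thus the optimality of the centered disk among all domains follows from a comparison of two eigenvalues of ordinary differential equations.

\begin{corollary}\label{C}
Assume \eqref{W} and $\upsilon_1(R)\le\tau_1(R)$. Then $B_R$ maximizes $\mu_1$ among all open sets $\Omega\subset\R^2$ with $|\Omega|_w=|B_R|_w$. If $w$ is not constant on $(0,R)$, it is the only maximizer, up to null sets. The condition $\upsilon_1(R)\le\tau_1(R)$ holds in each of the following cases:
\begin{itemize}
\item[(i)] $|B_r|_w\le2\pi r^2w(r)$ for $0<r<R$. This is true if $rw(r)$ is nondecreasing on $(0,R)$, and also if $w(0+)\le2w(R-)$.
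\item[(ii)] $w=e^{-\phi}$, where $\phi$ is a smooth, radial and convex function on $\R^2$.
\end{itemize}
\end{corollary}

Case (i) includes layered weights with any number of jumps and total contrast at most $2$. It also includes, for every $R$, the heavy-tailed weights $(1+|x|^2)^{-\beta}$ with $0<\beta\le1/2$ and the singular weights $|x|^\alpha$ with $-1\le\alpha<0$. Remark \ref{R1} shows that monotonicity cannot be dropped from Theorem \ref{T}, and that the condition $\upsilon_1(R)\le\tau_1(R)$ cannot be dropped from Corollary \ref{C}.

We now compare these statements with earlier work. For constant $w$, inequality \eqref{SW} is the theorem of Szeg\H{o} \cite{S} and Weinberger \cite{Wei}. Weinberger extends the eigenfunctions of the ball to the whole space and translates them until their mean over $\Omega$ vanishes. A nonconstant weight is not translation invariant, and so most weighted versions assume $\Omega=-\Omega$. This is the case for the Gaussian weight in \cite{CdB}, for a class of log-convex weights in \cite{BCdB}, and for a class of log-concave weights in \cite{SWZ}.

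Our starting point is the paper of Brock, Chiacchio, Croce and Mercaldo \cite{BCCM}. They treat $w=|x|^\alpha$, $0<\alpha<N$, on symmetric domains of $\R^N$, and they pose the removal of the symmetry assumption as an open problem. They also report numerical evidence that the monotonicity property behind their proof is lost for $\alpha<0$.

Two known results without symmetry are closest to ours. In dimension one, Brock, Chiacchio and di Blasio \cite{BCdB} proved that the centered interval is optimal for every even $C^2$ weight that decreases on $(0,\infty)$, with no concavity hypothesis. Theorem \ref{T} is a planar counterpart of that result. In all dimensions $N\ge2$, Chiacchio \cite{Ch} recently removed the symmetry assumption for the Gaussian weight. He keeps Weinberger's translated trial functions and applies Anderson's inequality \cite{An}. This uses that their energy density is radially decreasing. For a general monotone weight this property fails, and translation can increase the energy (see the end of Section \ref{proofs}).

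We therefore use different trial functions. We write the radial profile of the weighted eigenfunctions as $G=zg$, where $g$ is the profile of the \emph{unweighted} problem with the same eigenvalue. Only the unweighted field is translated. The factor $z$ stays centered at the origin, and it serves to contract the translated field towards its mean on each circle $|x|=r$. This contraction is gradually switched off as the translation grows. The argument uses constants that are specific to the plane, and we do not prove the analogue of Theorem \ref{T} for $N\ge3$.

The paper is organized as follows. Section \ref{prel} collects facts on Bessel functions and on Weinberger's field. In Section \ref{disk} we study the weighted problem on $B_R$. Section \ref{means} contains estimates for circular means of the translated field, and in Section \ref{trial} we construct the trial functions. Theorem \ref{T} and Corollary \ref{C} are proved in Section \ref{proofs}.

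\section{Preliminaries}\label{prel}

\subsection{Some facts on Bessel functions}
The identities and numerical values in this subsection can be found in \cite{AS} and \cite{Wat}. Let $j_{\nu,h}$ be the $h$-th positive zero of $J_\nu$. Let $p$ be the first positive zero of $J_1'$, and let $b:=j_{0,1}/2$. We will use
\begin{equation}\label{num}
\begin{gathered}
p=1.84118\ldots,\qquad b=1.20241\ldots,\qquad J_1(p)=0.58186\ldots,\\
J_1(1)=0.44005\ldots,\qquad J_1'(1)=0.32514\ldots,\qquad \min J_0>-0.403,
\end{gathered}
\end{equation}
and $j_{\nu,1}>3.8$ for $\nu\ge1$. In particular $1.445<b^2<1.446$ and $p^{-2}<0.295$. Further,
\begin{equation}\label{prod}
J_0(t)=\prod_{h\ge1}\Big(1-\frac{t^2}{j_{0,h}^2}\Big),\qquad
\frac{J_{\nu+1}(t)}{J_\nu(t)}=\sum_{h\ge1}\frac{2t}{j_{\nu,h}^2-t^2},\qquad
\sum_{h\ge1}\frac1{j_{\nu,h}^2}=\frac1{4(\nu+1)} .
\end{equation}
It follows that
\begin{equation}\label{ratio}
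0<\frac{J_{\nu+1}(t)}{J_\nu(t)}\le\frac{t}{2(\nu+1)(1-t^2/3.8^2)}\qquad(\nu\ge1,\ 0<t<3.8).
\end{equation}
Hence $J_1>J_2>J_3>\dots>0$ and $J_3\le J_2/2$ on $(0,2]$. Neumann's addition formulas
$$
J_0(2t)=J_0^2(t)+2\sum_{n\ge1}(-1)^nJ_n^2(t),\qquad J_1(2t)=2\sum_{n\ge0}(-1)^nJ_n(t)J_{n+1}(t)
$$
then give, for $0\le t\le2$,
\begin{equation}\label{dup}
J_0(2t)\ge J_0^2(t)-2J_1^2(t)+\tfrac32J_2^2(t),\qquad J_1(2t)\le2J_0(t)J_1(t).
\end{equation}

\subsection{Weinberger's field}
Let $g(t):=J_1(t)/J_1(p)$ for $0\le t\le p$ and $g(t):=1$ for $t\ge p$. We define
$$
U(x):=g(|x|)\frac{x}{|x|},\qquad F(t):=g'(t)^2+\frac{g(t)^2}{t^2}-g(t)^2,\qquad P(t):=\Big(1-\frac1{t^2}\Big)\chi_{\{t>p\}}.
$$
Then $U\in C^{1,1}(\R^2;\R^2)$ and
\begin{equation}\label{Ueq}
|\nabla U|^2-|U|^2=F(|x|),\qquad \Delta U=(P(|x|)-1)U,\qquad \tfrac12\Delta|U|^2=(F+P)(|x|).
\end{equation}
Given $R\ge p$, we also set
\begin{equation}\label{c}
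c:=1-R^{-2}>0.705,\qquad F_R(t):=F(\min\{t,R\}),\qquad P_R:=\min\{P,c\}.
\end{equation}
Thus $F_R=-c$ on $[R,\infty)$, and $F_R+P_R=F+P$.

\begin{lemma}\label{Lg}
{\rm (i)} One has $-3/4\le g''\le0$ a.e. In particular, $0\le g'(t)\le g(t)/t$.
\\
{\rm (ii)} $F$ is strictly decreasing, and $F_R+2g^2$ is nonincreasing.
\\
{\rm (iii)} The function $h(x):=g(|x|)^2/|x|^2$ is of class $C^{1,1}$, and $\Delta h\le4h/p^2$ a.e.
\\
{\rm (iv)} For all $t\ge0$,
$$
F_R(t)+\frac1{20}\chi_{\{t>\sqrt2\,b\}}\le\frac{J_0(2t)}{2J_1(p)^2}.
$$
\end{lemma}

\begin{proof}
(i) follows from $4J_1''=J_3-3J_1$.

(ii) Bessel's equation for $t<p$, and a direct computation for $t>p$, give
$$
F'=-4gg'-\frac2t\Big(g'-\frac gt\Big)^2 .
$$

(iii) For $t=|x|>p$ we have $\Delta h=4h/t^2$. For $t<p$ the function $\gamma:=g/t$ solves $\gamma''+3\gamma'/t+\gamma=0$. Therefore $\Delta h=2h(t^2\kappa^2+2\kappa-1)$, where $\kappa:=-\gamma'/(t\gamma)=J_2/(tJ_1)$. By \eqref{prod}, $\kappa$ is increasing, and $\kappa(p)=p^{-2}$. Hence $\Delta h\le2h(3p^{-2}-1)<0$ for $t<p$.

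(iv) For $t\le p$, the relations $2J_1'=J_0-J_2$ and $2J_1/t=J_0+J_2$ give $2J_1(p)^2F=J_0^2-2J_1^2+J_2^2$. By \eqref{dup},
$$
\frac{J_0(2t)}{2J_1(p)^2}-F(t)\ge\frac{J_2(t)^2}{4J_1(p)^2}.
$$
If $\sqrt2\,b\le t\le p$, then $J_2(t)\ge t^2/8-t^4/96>0.27$, and the right-hand side exceeds $1/20$. For $t\ge p$ we have $F_R(t)+1/20<-0.65$, while $J_0(2t)/(2J_1(p)^2)>-0.6$.
\end{proof}

The area of the intersection of two disks is a nonincreasing function of the distance of their centers. By the layer cake formula we obtain the following special case of Anderson's inequality. If $\varphi$ is bounded and nonincreasing, then
\begin{equation}\label{And}
a\mapsto\int_{B_s}\varphi(|x-ae_1|)\,dx\quad\text{is nonincreasing on }[0,\infty),\ \text{for every }s>0.
\end{equation}

\section{The weighted problem on the disk}\label{disk}

From now on $w$ satisfies \eqref{W} and $R$ is fixed. We take $w$ right continuous, and we denote by $\eta$ the nonnegative measure $-dw$. Note that
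\begin{equation}\label{w0}
\pi r^2w(r)\le|B_r|_w\to0\quad\text{as }r\to0,\qquad \int_{(0,R)}r^2\,d\eta<\infty .
\end{equation}
Clearly $R^{-2}\le\upsilon_1(R)<\infty$. A simultaneous dilation of $\Omega$, $B_R$ and $w$ multiplies both sides of \eqref{SW} by the same factor. Until the end of the proof of Theorem \ref{T} we may therefore assume that
\begin{equation}\label{norm}
\upsilon_1(R)=1.
\end{equation}

Since $\int_0^\delta G^2wr\,dr\le\delta^2\int_0^\delta G^2r^{-2}wr\,dr$, a minimizing sequence in \eqref{ups} cannot concentrate at the origin. Hence there is a minimizer $G\ge0$. The function $rwG'$ is locally absolutely continuous on $(0,R]$, and
\begin{equation}\label{Geq}
(rwG')'=(r^{-2}-1)\,rwG\quad\text{in }(0,R),\qquad (rwG')(R)=0.
\end{equation}
By uniqueness for the initial value problem, $G>0$ on $(0,R]$. We normalize $G$ by $G(R)=g(R)$ and set
$$
z:=\frac Gg,\qquad S(r):=2\pi r\,g(r)g'(r)\ge0 .
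$$
The function $z$ is locally Lipschitz on $(0,R]$.

\begin{lemma}\label{Lz}
One has $R\ge p$, the function $z$ is nondecreasing, and $0<z\le z(R)=1$. The number
\begin{equation}\label{E}
\E:=\int_{(0,R)}z^2S\,d\eta+\int_0^R2\pi r\,g^2z'^2\,w\,dr
\end{equation}
is finite, and
\begin{equation}\label{flux}
0\le\pi r\,g^2\,(z^2)'\,w\le\E\quad\text{a.e.\ in }(0,R).
\end{equation}
If $\E=0$, then $z\equiv1$ and $w$ is constant on $(0,R)$.
\end{lemma}

\begin{proof}
Let $K:=2\pi rw\,(G'g-Gg')=2\pi rwg^2z'$. From \eqref{Geq} and $(rg')'=(r^{-2}-1+P)rg$ we obtain the identity of measures
\begin{equation}\label{dK}
dK=zS\,d\eta-2\pi r\,wzP\,dr\quad\text{on }(0,R).
\end{equation}
In particular, $K$ is nondecreasing on $(0,\min\{p,R\})$. Since $|K|\le Cr^2w(|G'|+G/r)$, the integral $\int_0^RK^2/(r^3w)\,dr$ is finite. On the other hand, $\int_0^R dr/(r^3w)=\infty$ by \eqref{w0}. Hence $K(0+)=0$, and $K\ge0$ on $(0,\min\{p,R\})$.

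If $R<p$, then $K(R-)=-2\pi Rw(R-)G(R)g'(R)<0$, a contradiction. So $R\ge p$ and $K(R-)=0$. Since $K$ is nonincreasing on $(p,R)$, it is nonnegative and bounded on all of $(0,R)$. Thus $z$ is nondecreasing, and $\E<\infty$ by \eqref{w0} and $\int_0^R Kz'\,dr\le\sup K$. Moreover,
$$
d(zK)\le z^2S\,d\eta+Kz'\,dr,
$$
which gives $zK\le\E$, that is, \eqref{flux}.

If $\E=0$, then $z\equiv1$ and $K\equiv0$. The two measures on the right of \eqref{dK} are carried by $(0,p)$ and $(p,R)$ respectively, so both vanish. Hence $R=p$ and $\eta((0,R))=0$.
\end{proof}

We extend $z$ and $G$ by $1$ for $r\ge R$.

\section{Circular means of the translated field}\label{means}

The weight does not appear in this section. Let $a\ge0$, and write
$$
r:=|x|,\qquad \rho:=|x-ae_1|,\qquad U_a(x):=U(x-ae_1).
$$
We denote by $\av{\varphi}(r)$ the mean value of $\varphi$ on the circle $\partial B_r$. By symmetry,
$$
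\av{U_a}=-u\,e_1,\qquad\text{where}\quad u:=\av{X},\quad X:=g(\rho)\frac{a-x_1}{\rho}.
$$
We also define
$$
Y:=\av{|U_a+ue_1|^2}=\av{g(\rho)^2}-u^2,
$$
$$
\Phi_a(s):=\int_{B_s}F_R(\rho)\,dx,\qquad M_a(s):=\int_{B_s}P_R(\rho)\,dx .
$$
By \eqref{Ueq} and the divergence theorem,
\begin{equation}\label{div}
\Phi_a(s)+M_a(s)=\pi s\,\av{g(\rho)^2}'(s),\qquad\text{and in particular}\quad \Phi_0+M_0=S.
\end{equation}
Finally we put
$$
\sigma:=\min\{a^2/b^2,\,1\}.
$$

Our first lemma quantifies \eqref{And}.

\begin{lemma}\label{LA}
For all $a\ge0$ and $s>0$ one has $\Phi_a(s)\le\Phi_0(s)-\sigma S(s)$.
\end{lemma}

\begin{proof}
Since $S=0$ on $[p,\infty)$, by \eqref{And} it suffices to consider $s<p$ and $a\le b$. Fix such an $s$, and put
$$
y(a):=\Phi_a(s),\qquad N(a):=\int_{B_s}g(\rho)^2dx,\qquad I(a):=\int_0^at\,y(t)\,dt .
$$
Then $y(0)=S(s)>0$. Regard $N$ as a radial function of the translation vector. By \eqref{Ueq} its Laplacian is $2(y+M_a(s))\ge2y$, so that $N'\ge2I/a$. By Lemma \ref{Lg}(ii) and \eqref{And}, $y+2N$ is nonincreasing. Therefore
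$$
y'\le-4I/a .
$$
The functions $y_0(a):=J_0(2a)$ and $I_0(a):=\int_0^aty_0\,dt=\frac a2J_1(2a)$ satisfy $y_0'=-4I_0/a$. Also $y_0\ge0$ and $I_0>0$ on $(0,b]$. Hence
$$
(yI_0-y_0I)'=I_0\,(y'+4I/a)\le0,\qquad\text{and so}\quad yI_0\le y_0I .
$$
The last inequality says that $I/I_0$ is nonincreasing. Thus $I/I_0\le y(0)$, and
$$
y(a)\le y_0(a)\frac{I(a)}{I_0(a)}\le J_0(2a)\,y(0)\le(1-\sigma)\,y(0),
$$
where the last step follows from the product formula in \eqref{prod}.
\end{proof}

\begin{lemma}\label{Lu}
The function $u$ is nonincreasing, $0\le u\le g(a)$, and $u(r)\le2/\pi$ for $r\ge a$. The function $Q(s):=\int_{B_s}(u'^2-u^2)\,dx$ satisfies
\begin{align}
Q(s)&\le2\pi s\,u(s)u'(s)\le0 &&\text{for all }s>0,\label{Q1}\\
Q(s)&\le-2\pi s\,g(a)^2J_0(s)J_1(s)&&\text{for }0<s<j_{0,1}.\label{Q2}
\end{align}
\end{lemma}

\begin{proof}
If $a=0$, then $u\equiv0$. Let $a>0$. By \eqref{Ueq},
\begin{equation}\label{ueq}
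u''+\frac{u'}r+u=q,\qquad q:=\av{P(\rho)X}=\Big\langle P(\rho)\frac{a-x_1}\rho\Big\rangle,\qquad u(0)=g(a).
\end{equation}
Let $\psi\ge0$ be nondecreasing. Then $\av{\int_0^\rho\psi}(r)$ is an even convex function of $a\in\R$, so its derivative with respect to $a$ is nonnegative for $a>0$. The choices $\psi=g$ and $\psi=P$ give $u\ge0$ and $q\ge0$. Next,
$$
-2\pi s\,u'(s)=\int_{B_s}(u-q)\,dx=\int_{B_s}(1-P(\rho))X\,dx\ge0 .
$$
Indeed, the last integrand is odd under reflection in the line $x_1=a$, it is nonnegative for $x_1<a$, and the reflection maps $B_s\cap\{x_1>a\}$ into $B_s$. So $u$ is nonincreasing. At the point $x=a(\cos\vartheta,\sin\vartheta)$ we have $X\le|\sin(\vartheta/2)|$, which gives $u(a)\le2/\pi$.

Multiplying \eqref{ueq} by $u$ and integrating, we find
$$
Q(s)=2\pi s\,u(s)u'(s)-\int_{B_s}uq\,dx .
$$
This proves \eqref{Q1}. Since $u\ge u(s)$ in $B_s$, it also gives
$$
-Q(s)\ge u(s)\int_{B_s}(u-q)\,dx+u(s)\int_{B_s}q\,dx=u(s)\int_{B_s}u\,dx .
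$$
Finally, $\big(r(u'J_0-uJ_0')\big)'=rqJ_0\ge0$ on $(0,j_{0,1})$. Hence $u\ge g(a)J_0$ there, and \eqref{Q2} follows.
\end{proof}

\begin{lemma}\label{LY}
For all $a\ge0$ and $r>0$ one has $Y(r)\le e^{a^2/p^2}g(r)^2$.
\end{lemma}

\begin{proof}
By Lemma \ref{Lg}(i), the operator norm of $\nabla U_a$ is $g(\rho)/\rho$. Wirtinger's inequality on $\partial B_r$ therefore gives $Y(r)\le r^2m(a)$, where $m(a):=\av{h(\,\cdot-ae_1)}(r)$. Regard $m$ as a radial function of the translation vector. By Lemma \ref{Lg}(iii) it satisfies $\Delta m\le4m/p^2$. Hence
$$
m'(a)\le\frac4{p^2a}\int_0^at\,m(t)\,dt\le\frac{2a}{p^2}\max_{[0,a]}m .
$$
Gronwall's lemma yields $m(a)\le e^{a^2/p^2}m(0)$, and $r^2m(0)=g(r)^2$.
\end{proof}

\section{Construction of the trial functions}\label{trial}

We keep the notation of Sections \ref{disk} and \ref{means}. For $a\ge0$ we define
\begin{equation}\label{TZ}
T:=\frac{1-\sigma}{1-0.28\,\sigma},\qquad Z(r):=\sqrt{1-T\big(1-z(r)^2\big)},
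\end{equation}
and
\begin{equation}\label{V}
V:=Z\,U_a+(1-Z)\av{U_a}=Z\,U_a-(1-Z)\,u\,e_1 .
\end{equation}
For $a=0$ we have $V=G(r)x/r$. For $a\ge b$ we have $V=U_a$, and the same is true for every $a$ outside $B_R$. Note that
\begin{equation}\label{Zprop}
0\le1-T\le\sigma,\qquad z\le Z\le1,\qquad 0\le Z'=\frac{Tzz'}Z\le Tz' .
\end{equation}
In particular $|V|\le1$. Since $|U_a+ue_1|\le Cr$, we also have $|\nabla V|\le C(1+rz')$. By Lemma \ref{Lz}, $V$ belongs to $H^1_{loc}(\R^2;\R^2)$, and $\int_\Omega|\nabla V|^2w\,dx<\infty$ whenever $|\Omega|_w<\infty$.

For $a<b$ we set
$$
k:=\frac{1-T}T=\frac{0.72\,\sigma}{1-\sigma},\qquad A:=\{x:\ r<a,\ \rho>\sqrt2\,b\},
$$
and for $a\ge b$ we set $A:=\emptyset$. On $A$ one has $x_1<0$ and $0.49<r<b$. Moreover $M_0(s)\ge0.7\pi(s^2-p^2)$ for $s\ge p$. Therefore
\begin{equation}\label{A}
|A\cap B_s|\le\frac{\pi s^2}2\chi_{\{s>0.49\}},\qquad \frac{|A|}{20}\le M_0(s)\quad\text{for }s\ge1.9,
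\end{equation}
where $|\cdot|$ is the Lebesgue measure. The next lemma explains the choice of $T$.

\begin{lemma}\label{Lnum}
For $0\le a<b$ the following inequalities hold:
\begin{align*}
&{\rm(i)}\ \ kJ_0(2a)\le2J_1(a)^2, &&{\rm(ii)}\ \ g(a)\le c+\frac k{20},\\
&{\rm(iii)}\ \ T^2e^{a^2/p^2}\le1-\sigma, &&{\rm(iv)}\ \ \frac{Ta^2}{2g(p-a)^2}\le0.832\,\sigma .
\end{align*}
\end{lemma}

\begin{proof}
(i) By \eqref{prod}, $J_0(2a)\le(1-\sigma)\exp(-a^2(1-b^{-2}))\le(1-\sigma)e^{-0.3a^2}$. We have $0.72\sigma\le a^2/2$, and $e^{-0.15t}\le1-t/8$ for $0\le t\le2$. Hence
$$
kJ_0(2a)\le\frac{a^2}2\Big(1-\frac{a^2}8\Big)^2\le2J_1(a)^2 .
$$

(ii) By the concavity of $g$ and \eqref{num},
$$
g(a)\le g(1)+g'(1)(a-1)\le g(1)+g'(1)\frac{a^2-1}2\le0.478+0.405\,\sigma .
$$
Thus $g(a)-c\le0.405(\sigma-0.56)$, and we may assume $\sigma>0.56$. In that case
$$
0.405(\sigma-0.56)(1-\sigma)\le0.405\cdot0.22^2<0.02<0.036\,\sigma=(1-\sigma)\frac k{20}.
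$$

(iii) We have $a^2/p^2\le0.43\sigma$. The function $(1-\sigma)e^{0.43\sigma}$ is concave on $[0,1]$, so it is at most $1-0.57\sigma\le(1-0.28\sigma)^2$.

(iv) By Lemma \ref{Lg}(i), $g(p-a)\ge1-\frac38a^2\ge1-0.55\sigma$. Furthermore
$$
1.15\,(1-0.28\sigma)(1-0.55\sigma)^2-(1-\sigma)\ge0.15-0.587\sigma+0.6\sigma^2>0,
$$
because $0.587^2<0.36$. Hence $T\le1.15\,g(p-a)^2$. Since $a^2/2\le0.723\sigma$, the claim follows.
\end{proof}

The set $\Omega$ is arbitrary, so we will have to estimate the positive part of
$$
e:=|\nabla V|^2-|V|^2+c .
$$
We do so by means of a majorant whose circular means can be computed.

\begin{lemma}\label{Lpos}
For every $a\ge0$ one has, a.e.\ in $\R^2$,
$$
e_+\le\bar e:=e+Z^2(F_R-F)(\rho)+\frac{(1-T)(1-z^2)}{20}\,\chi_A .
$$
\end{lemma}

\begin{proof}
Since $\bar e\ge e$, we only need to show that $\bar e\ge0$. For $a\ge b$ we have $\bar e=F_R(\rho)+c\ge0$. Let $a<b$.

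The function $\zeta:=(1-Z)u$ is nonincreasing. Let $\mathbf t$ be a unit vector orthogonal to $x-ae_1$. Then $\mathbf t\cdot U_a(x)=0$ and $\mathbf t\cdot x=a\,\mathbf t\cdot e_1$. Consequently
$$
|\nabla V|\ge\mathbf t\cdot\partial_{\mathbf t}V=Z\frac{g(\rho)}\rho-\zeta'(r)\,\frac ar\,(\mathbf t\cdot e_1)^2\ge Z\frac{g(\rho)}\rho .
$$
Since $X\le1$ and $0\le u\le1$, we also have
$$
|V|^2=Z^2g(\rho)^2+2Z(1-Z)uX+(1-Z)^2u^2\le Z^2g(\rho)^2+(1-Z^2)u .
$$
Using $(1-T)(1-z^2)=k(1-Z^2)$, we arrive at
$$
\bar e\ge Z^2\ell(\rho)+(1-Z^2)\Big(c-u+\frac k{20}\chi_A\Big),
$$
where
$$
\ell(t):=c-g(t)^2(1-t^{-2})+(F_R-F)(t).
$$
For $t\ge R$ we have $\ell(t)=0$. For $t\le R$ we have $\ell(t)\ge c-(1-t^{-2})_+\ge0$, and for $t\le\sqrt2\,b$ this gives $\ell(t)\ge(2b^2)^{-1}-p^{-2}>1/20$.

If $r\ge a$, then $u\le2/\pi<c$ by Lemma \ref{Lu}, and $\bar e\ge0$. If $r<a$, then either $x\in A$ or $\ell(\rho)>1/20$. Since $Z^2\ge1-T\ge k(1-Z^2)$, in both cases
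$$
\bar e\ge(1-Z^2)\Big(c-g(a)+\frac k{20}\Big),
$$
which is nonnegative by Lemma \ref{Lnum}(ii).
\end{proof}

Two more functions will appear when we integrate $\bar e$ by parts:
$$
\Psi(s):=T\,Q(s)+\frac{1-T}{20}|A\cap B_s|,\qquad D(s):=T\big(\pi sY'(s)-\Phi_a(s)\big)+\Psi(s).
$$
They depend on $a$ and $R$, but not otherwise on the weight. Both vanish for $a\ge b$.

\begin{lemma}\label{LB}
For all $a\ge0$ and $s>0$ one has $(1-T)\Phi_a(s)+\Psi(s)\le0$.
\end{lemma}

\begin{proof}
For $a\ge b$, Lemma \ref{LA} and \eqref{div} give $\Phi_a\le-M_0\le0$. For $a<b$ we must show that
\begin{equation}\label{B}
k\Big(\Phi_a(s)+\frac{|A\cap B_s|}{20}\Big)\le-Q(s).
\end{equation}
If $s\ge1.9$, then $\Phi_a(s)\le\Phi_0(s)=-M_0(s)$, and \eqref{B} follows from \eqref{A} and \eqref{Q1}.

Let $s<1.9$. The mean value formula for the Helmholtz equation gives $\av{J_0(2\rho)}(r)=J_0(2a)J_0(2r)$. By Lemma \ref{Lg}(iv), the left-hand side of \eqref{B} is therefore at most
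$$
\frac{kJ_0(2a)}{2J_1(p)^2}\,\pi sJ_1(2s)\le2\pi s\,g(a)^2J_0(s)J_1(s).
$$
Here we have used \eqref{dup} and Lemma \ref{Lnum}(i). Now \eqref{B} follows from \eqref{Q2}.
\end{proof}

\begin{lemma}\label{LD}
For all $a\ge0$,
$$
\int_0^\infty\frac{(D-M_0)_+}{\pi r\,g(r)^2}\,dr\le\frac{24}{25}\,\sigma .
$$
\end{lemma}

\begin{proof}
We may assume $a<b$. By \eqref{div}, $\pi rY'-\Phi_a=M_a-2\pi ruu'$. Together with \eqref{Q1} this gives
\begin{equation}\label{Dsplit}
D-M_0\le T(M_a-M_0)+(1-T)\Big(\frac{|A\cap B_r|}{20}-M_0\Big).
\end{equation}

The measure $dP_R$ is nonnegative, is carried by $[p,R]$, and has mass $c<1$. We have
$$
M_a(r)-M_0(r)=\int L_t(r)\,dP_R(t),\qquad L_t(r):=|B_r\cap B_t|-|B_r\cap(B_t+ae_1)|\ge0 .
$$
For $t\ge p$ the function $L_t$ vanishes on $(0,p-a]$. By Fubini's theorem,
$$
\int_0^\infty L_t(r)\frac{dr}r=\int_{B_t}\big(\log|x+ae_1|-\log|x|\big)\,dx=\frac{\pi a^2}2 ,
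$$
because the radial function $\xi\mapsto\int_{B_t}\log|x+\xi|\,dx$ has Laplacian $2\pi$ in $B_t$. So the first term in \eqref{Dsplit} contributes at most $Ta^2/(2g(p-a)^2)$ to the integral. By Lemma \ref{Lnum}(iv) this is at most $0.832\,\sigma$.

By concavity, $g(r)\ge r/1.9$ for $r\le1.9$. In view of \eqref{A} and \eqref{Zprop}, the positive part of the second term contributes at most
$$
\sigma\,\frac{1.9^2}{40}\int_{0.49}^{1.9}\frac{dr}r\le0.123\,\sigma .
$$
Since $0.832+0.123<24/25$, the lemma follows.
\end{proof}

\section{The weighted Szeg\H{o}--Weinberger inequality}\label{proofs}

The preceding lemmas combine into the following estimate, which does not involve $\Omega$.

\begin{lemma}\label{Lkey}
For every $a\ge0$ the field $V$ in \eqref{V} satisfies
$$
\int_{\R^2}\big(|\nabla V|^2-|V|^2+c\big)_+\,w\,dx\le c\,|B_R|_w-\frac\sigma{25}\,\E .
$$
\end{lemma}

\begin{proof}
{\sl Step 1: circular means.}
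Write $V=Zf-ue_1$, where $f:=U_a+ue_1$. Both $f$ and $\partial_rf$ have mean zero on every circle $\partial B_r$, and $\av{|f|^2}=Y$. Hence
$$
\av{|\nabla V|^2-|V|^2}=YZ'^2+Y'ZZ'+Z^2\av{F(\rho)}+(1-Z^2)(u'^2-u^2).
$$
Since $1-Z^2=T(1-z^2)$, it follows that
\begin{align*}
2\pi r\av{\bar e-c}&=2\pi rYZ'^2+\pi rTY'(z^2)'+Z^2\Phi_a'+(1-z^2)\Psi'\\
&=H'+2\pi rYZ'^2+(z^2)'D,
\end{align*}
where
$$
H:=Z^2\Phi_a+(1-z^2)\Psi=z^2\Phi_a+(1-z^2)\big((1-T)\Phi_a+\Psi\big).
$$

\noindent{\sl Step 2: integration by parts.}
We have $H(r)=O(r^2)$ as $r\to0$, and $H(R)=\Phi_a(R)$. By \eqref{w0},
\begin{equation}\label{in}
\int_{B_R}(\bar e-c)\,w\,dx=w(R-)\Phi_a(R)+\int_{(0,R)}H\,d\eta+\int_0^R\big(2\pi rYZ'^2+(z^2)'D\big)w\,dr .
\end{equation}
Outside $B_R$ we have $w\le w(R-)$ and $\bar e=F_R(\rho)+c$. The function $F_R(|x|)+c$ is nonnegative and vanishes outside $B_R$. By the translation invariance of the Lebesgue measure,
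\begin{equation}\label{out}
\int_{\R^2\setminus B_R}\bar e\,w\,dx\le w(R-)\big(\Phi_0(R)-\Phi_a(R)\big).
\end{equation}
For $a=0$ the left-hand side of \eqref{in} vanishes, by \eqref{norm}. In this case $Z=z$, $Y=g^2$, $\Psi=0$ and $D=M_0$. Hence
\begin{equation}\label{zero}
0=w(R-)\Phi_0(R)+\int_{(0,R)}z^2\Phi_0\,d\eta+\int_0^R\big(2\pi rg^2z'^2+(z^2)'M_0\big)w\,dr .
\end{equation}

\noindent{\sl Step 3: conclusion.}
We add \eqref{in} and \eqref{out} and subtract \eqref{zero}. By Lemma \ref{Lpos},
\begin{align*}
\int_{\R^2}e_+w\,dx-c|B_R|_w\le{}&\int_{(0,R)}(H-z^2\Phi_0)\,d\eta+\int_0^R2\pi r\,(YZ'^2-g^2z'^2)\,w\,dr\\
&+\int_0^R(z^2)'(D-M_0)\,w\,dr .
\end{align*}
Lemmas \ref{LB} and \ref{LA} give
$$
H-z^2\Phi_0\le z^2(\Phi_a-\Phi_0)\le-\sigma z^2S .
$$
Next we have
$$
YZ'^2-g^2z'^2\le-\sigma g^2z'^2 .
$$
For $a<b$ this follows from \eqref{Zprop}, Lemma \ref{LY} and Lemma \ref{Lnum}(iii), and for $a\ge b$ it holds because $Z'=0$. So the sum of the first two integrals is at most $-\sigma\E$. By \eqref{flux} and Lemma \ref{LD}, the third integral is at most $\frac{24}{25}\sigma\E$.
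\end{proof}

\noindent{\sl Proof of Theorem \ref{T}.}
We assume \eqref{norm}. For $\xi\in\R^2$ let
$$
V_\xi:=Z\,U(\,\cdot-\xi)+(1-Z)\av{U(\,\cdot-\xi)},
$$
where $Z$ is given by \eqref{TZ} with $a=|\xi|$. Then $|V_\xi|\le1$, and $V_\xi(x)$ is continuous in $\xi$ for every $x\ne0$. Hence
$$
\Theta(\xi):=\int_\Omega V_\xi\,w\,dx
$$
is continuous. For $|\xi|\ge b$ we have $V_\xi=U(\,\cdot-\xi)$. By dominated convergence, $\Theta(\xi)\cdot\xi/|\xi|\to-|\Omega|_w$ as $|\xi|\to\infty$. By Brouwer's theorem $\Theta$ has a zero. After a rotation we may assume that this zero is $ae_1$ with $a\ge0$, so that $V_\xi$ is the field $V$ of \eqref{V}.

Both components of $V$ have weighted mean zero on $\Omega$. The second one equals $Zg(\rho)x_2/\rho$, so $\int_\Omega|V|^2w\,dx>0$. From \eqref{mu}, the equality $|\Omega|_w=|B_R|_w$ and Lemma \ref{Lkey} we obtain
\begin{equation}\label{chain}
\begin{split}
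(\mu_1(\Omega)-1)\int_\Omega|V|^2w\,dx&\le\int_\Omega e\,w\,dx-c|B_R|_w\\
&\le\int_{\R^2}e_+w\,dx-c|B_R|_w\le-\frac\sigma{25}\E\le0 .
\end{split}
\end{equation}
This proves \eqref{SW}.

Suppose that $\mu_1(\Omega)=1$. Then equality holds throughout \eqref{chain}. Hence $\sigma\E=0$, and $\{e>0\}\subset\Omega\subset\{e\ge0\}$ up to null sets. If $a=0$, then
$$
e=G'^2+G^2(r^{-2}-R^{-2})+c\,(1-G^2).
$$
This is positive for $r<R$ and negative for $r>R$, so $\Omega=B_R$ up to a null set.

If $a>0$, then $\E=0$. By Lemma \ref{Lz}, $z\equiv1$ and $w$ equals a constant $w_0$ on $(0,R)$. Now $V=U_a$ and $e=F(\rho)-F(R)$, so $\Omega=B_R+ae_1$ up to a null set. Since $w\le w_0$ everywhere and $|\Omega|_w=|B_R|_w$, we conclude that $w=w_0$ a.e.\ in $\Omega$.
\hfill$\Box$

\medskip

\noindent{\sl Proof of Corollary \ref{C}.}
The first two assertions follow from Theorem \ref{T} and \eqref{min}.

In case (i), put $m(r):=|B_r|_w$ and $m_R:=m(R)$. The hypothesis reads $m\le rm'$. Let $v$ be radial with weighted mean zero on $B_R$. By the Cauchy--Schwarz inequality and Fubini's theorem,
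\begin{align*}
\int_0^Rv^2dm&=\frac1{m_R}\iint_{r<s}(v(s)-v(r))^2\,dm(r)\,dm(s)\\
&\le\frac1{m_R}\int_0^R\frac{m\,(m_R-m)}{m'}\,dt\,\int_0^Rv'^2dm .
\end{align*}
Hence
$$
\frac1{\tau_1(R)}\le\frac1{m_R}\int_0^Rt\,(m_R-m)\,dt=\frac1{2m_R}\int_0^Rt^2\,dm\le\frac1{\upsilon_1(R)},
$$
where the last inequality comes from the choice $G(r)=r$ in \eqref{ups}.

In case (ii), the inequality $\upsilon_1(R)<\tau_1(R)$ is proved in \cite[Lemma 3.1]{SWZ}.
\hfill$\Box$

\begin{remark}\label{R1}\rm
(a) Theorem \ref{T} fails for $w=|x|^\alpha$ with $\alpha>0$. Consider a disk of fixed weighted area whose center tends to infinity. Its radius tends to zero and the ratio $\max w/\min w$ on it tends to one, so $\mu_1\to\infty$.

(b) Under \eqref{W} alone, $\upsilon_1(R)$ cannot be replaced by $\mu_1(B_R)$ in \eqref{SW}. Let $w=1+\delta^{-2}\chi_{(0,\delta)}$ with $0<\delta<1$, so that $|B_1|_w=2\pi$. The trial function $\min\{1,\log r/\log\delta\}$, minus its mean, shows that $\mu_1(B_1)\to0$ as $\delta\to0$. A disk of radius $\sqrt2$ disjoint from $B_\delta$ has the same weighted area, and its eigenvalue is $p^2/2$.
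\end{remark}

\begin{remark}\rm
Let $w=|x|^\alpha$ with $-2<\alpha<0$, and let $\nu:=\sqrt{1+\alpha^2/4}$. Let $x_\alpha$ be the first positive root of $xJ_\nu'(x)=\frac\alpha2J_\nu(x)$. As in \cite{BCCM}, the minimizer of \eqref{ups} is $r^{-\alpha/2}J_\nu(x_\alpha r/R)$. Theorem \ref{T} gives $\mu_1(\Omega)\le x_\alpha^2/R^2$ for every open set with $|\Omega|_w=|B_R|_w$. By Corollary \ref{C} the bound is attained by $B_R$ when $\alpha\ge-1$.

It is not attained by $B_R$ when $\alpha$ is close to $-2$. Indeed, $r^{-\alpha/2}J_{\alpha/2}(j_{1+\alpha/2,1}\,r/R)$ is a radial Neumann eigenfunction, and $j_{1+\alpha/2,1}\to j_{0,1}<2.41$ as $\alpha\to-2$. On the other hand, for $\nu=\sqrt2$ and $0<x\le2.41$, \eqref{ratio} gives $xJ_\nu'/J_\nu=\nu-xJ_{\nu+1}/J_\nu>-0.7$. Thus $\tau_1(R)<\upsilon_1(R)$ for $\alpha$ near $-2$. The statement of \cite[Theorem 1.3]{BCCM}, which we have not used, should therefore be restricted near this endpoint.
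\end{remark}

We close by comparing our argument with the classical one. The field $U$, the use of Brouwer's theorem and the summation over the components are due to Weinberger \cite{Wei}. The passage to $e_+$ in \eqref{chain} is a form of his rearrangement step. The comparison of translated and centered balls through \eqref{And} appears, for the Gaussian weight, in \cite{Ch}. Interpolating squares, as in \eqref{TZ}, is a familiar convexity device for Dirichlet integrals; see for instance \cite{BBL}.

The new ingredient is the family \eqref{V}. To see why a plain translation is not enough, let $w=w_0>1$ in $B_s$ and $w=1$ elsewhere, with $s<R$. Then $G'(s+)=w_0G'(s-)$, so the density $e_+$ of the field $G(r)x/r$ jumps upward across $\partial B_s$, by some $d>0$. Translating this field by a small vector $\xi$ increases $\int e_+w\,dx$ by $2(w_0-1)sd\,|\xi|+o(|\xi|)$, and the estimate of Lemma \ref{Lkey} fails for it. In \eqref{V} the jump of the gradient stays on the circle where the weight jumps.

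The dimension enters mainly through Lemma \ref{Lpos}, where we use $c>0.705$. In $\R^N$ the corresponding lower bound for $c$ tends to zero as $N\to\infty$, and our pointwise estimate is no longer sufficient. We do not know whether Theorem \ref{T} holds for all radially nonincreasing weights when $N\ge3$.

\end{document}
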